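\documentclass{article}

\usepackage{amsmath,amssymb}

\title{Intuitionistic Epistemic Logic of the Turing Jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent {\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\def\IEL{\ensuremath{\mathsf{IEL}}}
\def\IELJ{\ensuremath{\mathsf{IELJ}}}
\def\SJ{\ensuremath{\mathsf{S4J}}}
\def\D{\mathcal{D}}
\def\eps{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
In the intuitionistic epistemic logic \IEL{} of S.~Artemov and T.~Protopopescu, $KF$ says
that $F$ is verified, though perhaps not proved. We determine the laws of verification in
the limit, for which $K$ is given by the Turing jump. In Muchnik's semantics of mass
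problems they are axiomatized by \IEL{} and three further schemes. The same calculus is
complete for disjunction-free formulas in Medvedev's semantics. It lacks the finite model
property, is {\sf EXPTIME}-hard, and is decidable in doubly exponential time. We also give
a finite axiomatization of the classical bimodal logic of the Turing degrees with order
and jump, and prove that this logic is undecidable.
\end{abstract}

\section{Introduction}

The intuitionistic epistemic logic \IEL{} of S.~Artemov and T.~Protopopescu \cite{AP} adds
a modality $K$ to intuitionistic propositional logic. Its only rule is Modus Ponens, and
its modal axioms are
\begin{itemize}
\item $K(F\to G)\to(KF\to KG)$ \quad (distribution),
\item $F\to KF$ \quad (co-reflection),
\item $\neg K\bot$ \quad (consistency).
\end{itemize}
V.~Krupski and A.~Yatmanov \cite{KY} found a cut-free calculus for \IEL{} and showed that
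the logic is {\sf PSPACE}-complete.

In the Brouwer--Heyting--Kolmogorov reading, a proof of $KF$ is a verification of $F$. It
guarantees that $F$ has a proof, but need not deliver one. The axioms are meant to hold
for every method of verification, so one would like to know the laws of an actual method.
Computability theory has a standard one, identification in the limit \cite{Gold,Put}. It
gives the clause
\begin{quote}
a proof of $KF$ is a sequence of conjectures converging to a proof of $F$.
\end{quote}
A proof yields a constant sequence, and no sequence converges to a proof of $\bot$. But
limits cannot be computed, so both $KF\to F$ and $KKF\to KF$ fail.

The clause has an exact meaning in the semantics of mass problems. In Muchnik's version
\cite{Much} a problem is identified with the set of Turing degrees that compute a
solution, and the connectives are evaluated by Kripke's rules in the ordered set $\D$ of
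all degrees. By the limit lemma, $KF$ holds at a degree $d$ iff $F$ holds at its jump $d'$.
Medvedev's version \cite{Med} requires solutions to be transformed uniformly. Without $K$,
both versions give the logic of the weak excluded middle (see \cite{Sorbi,ST}).

We find the logic of this interpretation. Let \IELJ{} be \IEL{} with the schemes
\begin{itemize}
\item $(KF\to KG)\to K(F\to G)$ \quad (inversion),
\item $K(F\vee G)\to KF\vee KG$ \quad (splitting),
\item $\neg F\vee\neg\neg F$ \quad (weak excluded middle).
\end{itemize}
Its classical counterpart \SJ{} has a second modality $\Box$, read ``in this degree and
all higher ones''. It extends $\mathsf{S4.2}$ for $\Box$ (that is, $\mathsf{S4}$ with
$\Diamond\Box F\to\Box\Diamond F$) by distribution for $K$ and the schemes
$$
K\neg F\leftrightarrow\neg KF,\qquad \Box F\to KF,\qquad K\Box F\leftrightarrow\Box KF .
$$
The main results are the following.
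\begin{enumerate}
\item \IELJ{} is exactly the intuitionistic logic of $(\D,\le,{}')$, and \SJ{} is exactly
its classical logic (Section \ref{COMPL}). For disjunction-free formulas, \IELJ{} is also
the logic of Medvedev's semantics (Section \ref{UNIF}).
\item \SJ{} is undecidable (Section \ref{UNDEC}).
\item \IELJ{} is decidable, although it lacks the finite model property. It is
{\sf EXPTIME}-hard and belongs to {\sf 2EXPTIME} (Section \ref{COMPLEX}).
\end{enumerate}
The inversion axiom, which is the converse of distribution, expresses Friedberg's jump
inversion theorem \cite{Fried}. So Friedberg's theorem, directedness and the elementary
order properties of the jump account for all laws expressible in these languages. Two
questions remain open here: the exact complexity of \IELJ{}, and the logic of Medvedev's
semantics with disjunction.

The inversion axiom has appeared before, with a L\"ob axiom in Nakano's logic of guarded
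recursion \cite{Nak} and without co-reflection in constructive temporal logic \cite{KI}.
The corresponding frame condition defines the persistent frames of \cite{BBDF}. The
Galois connection between limits and jumps is studied in \cite{Brat}. To our knowledge the
logic of the jump itself has not been determined before.

For completeness we first obtain countable countermodels (Section \ref{FRAMES}) and then
map $\D$ onto each of them. Independent generic sets supply the branching, as in the modal
logic of forcing \cite{HL}. A rank that counts jumps asymptotically makes the map commute
with the jump. Undecidability is proved with counter machines, a tool used for products of
modal logics in \cite{HK}. The decision procedure uses quasimodels (see \cite{GKWZ}) and
rests on a pumping lemma for them.

\section{Jump frames}\label{FRAMES}

Intuitionistic formulas are those of \IEL{}. Classical formulas may also contain $\Box$.
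The rules of \SJ{} are Modus Ponens and necessitation for $\Box$; necessitation for $K$ is
derivable. In \IELJ{} the deduction theorem holds, and so does the rule $(KI)$ of
\cite{KY}: if $\Gamma,G_1,\ldots,G_m\vdash F$, then $\Gamma,KG_1,\ldots,KG_m\vdash KF$.

\begin{defin}\rm
A {\em jump frame} is a triple $(W,\le,f)$, where $\le$ is a directed preorder on $W$ and
the map $f\colon W\to W$ satisfies
\begin{itemize}
\item[(J1)] $x\le f(x)$;
\item[(J2)] if $x\le y$, then $f(x)\le f(y)$;
\item[(J3)] if $f(x)\le y$, then $y=f(z)$ for some $z\ge x$.
\end{itemize}
\end{defin}
By induction, (J1)--(J3) hold for every iterate $f^m$. The structure $(\D,\le,{}')$ is a
jump frame, since (J3) is the relativized Friedberg theorem.

In an {\em intuitionistic model} on a jump frame, variables denote upward closed sets and
the connectives obey Kripke's clauses. In a {\em classical model}, variables denote
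arbitrary sets, the connectives are Boolean, and $\Box F$ holds at $x$ iff $F$ holds at
all $y\ge x$. In both cases $KF$ holds at $x$ iff $F$ holds at $f(x)$. A formula is
{\em valid} in a frame if it holds at all points of all models of the appropriate kind.

\begin{lem}[Soundness]\label{SOUND}
The theorems of \IELJ{} and of \SJ{} are valid in every jump frame.
\end{lem}
\proof In the intuitionistic case, (J2) keeps truth sets upward closed and gives
distribution, and (J1) gives co-reflection. Consistency and splitting hold because $f$ is
a function. Directedness gives the weak excluded middle. For inversion, let $KF\to KG$
hold at $x$ and let $F$ hold at $y\ge f(x)$. Write $y=f(z)$ with $z\ge x$. Then $KF$, and
hence $KG$, holds at $z$, so $G$ holds at $y$.

In the classical case, (J1) gives $\Box F\to KF$, and (J2) and (J3) give the two
directions of $K\Box F\leftrightarrow\Box KF$. The rest is standard. \fin

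A point is {\em least} ({\em greatest}) if it lies below (above) all points. In a preorder
such a point need not be unique.

\begin{lem}\label{CANON}
A formula unprovable in \IELJ{} (in \SJ{}) fails at a least point of an intuitionistic
(classical) model on a countable jump frame that has a greatest point.
\end{lem}
\proof The frame conditions and the truth of a given formula are first-order properties.
By the L\"owenheim--Skolem theorem we may therefore ignore countability.

{\em Case \IELJ{}.} Let $x_0$ be a prime theory omitting the formula, and let $W$ consist
of the prime theories containing $x_0$, ordered by inclusion. Put $f(x)=\{A: KA\in x\}$.
By the axioms of \IEL{} and splitting, $f(x)$ is a prime theory containing $x$. Condition
(J2) is clear.

For (J3), let $f(x)\subseteq y$. Suppose that $x\cup\{KA:A\in y\}$ derives a finite
disjunction of formulas $KB$ with $B\notin y$. Since $y$ is prime, this gives
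$(KA\to KB)\in x$ for some $A\in y$ and $B\notin y$. By inversion,
$(A\to B)\in f(x)\subseteq y$, a contradiction. So there is a prime theory $z\supseteq x$
such that $KA\in z$ iff $A\in y$, that is, $f(z)=y$.

By the weak excluded middle, $\{A:\neg\neg A\in x_0\}$ is a prime theory containing every
member of $W$.

{\em Case \SJ{}.} Take maximal consistent sets, with $x\le y$ iff
$\{A:\Box A\in x\}\subseteq y$. Let $W$ be the cone above a set $x_0$ that omits the
formula, and define $f$ as before. Then $f(x)$ is maximal consistent. Conditions (J1) and
(J2) follow from $\Box A\to KA$ and $K\Box A\to\Box KA$.

For (J3), let $f(x)\le y$. If $\{A:\Box A\in x\}\cup\{KB:B\in y\}$ were inconsistent, we
would have $\Box K\neg B\in x$ for some $B\in y$. Then $\Box\neg B\in f(x)$, and so
$\neg B\in y$. Hence the set has a maximal consistent extension $z$, and $z\ge x$,
$f(z)=y$.

In $\mathsf{S4.2}$ the set $\{A:\Diamond\Box A\in x_0\}$ is closed under conjunction and
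is consistent. Any maximal consistent extension of it is a greatest point.

In both cases the usual induction shows that $A$ holds at $x$ iff $A\in x$. \fin

\section{The calculi are complete for the Turing degrees}\label{COMPL}

We do not distinguish sets from their degrees in notation. A set $G$ is {\em generic over}
$Y$ if it is Cohen generic for all sets of strings arithmetical in $Y$. It is then generic
over every set arithmetical in $Y$. We use the following standard facts (see
\cite{Jock,Odi}). In the first two, $G$ is generic over $Y$.
\begin{itemize}
\item[(G1)] $G$ is not arithmetical in $Y$, and
$(Y\oplus G)^{(k)}\equiv_T Y^{(k)}\oplus G$ for all $k$.
\item[(G2)] If $Z_1,Z_2$ are arithmetical in $Y$ and $Z_1\le_T Z_2\oplus G$, then
$Z_1\le_T Z_2$.
\item[(G3)] There is a countably infinite family of sets in which the join of any nonempty
finite subfamily is generic over the join of any disjoint finite subfamily. (Take the
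columns of a generic set.)
\end{itemize}

\begin{lem}\label{RANK}
Let $T$ be a countable rooted tree of finite sequences, ordered by the prefix relation
$\preceq$. There are a countable set $I\subseteq\D$, containing $0$ and closed downward
and under the jump, and maps $s\colon I\to T$, $r\colon I\to\mathbb N$ such that:
\begin{itemize}
\item[\rm(a)] $s(0)$ is the root, $r(0)=0$, $s(d')=s(d)$ and $r(d')=r(d)+1$;
\item[\rm(b)] if $d\le e$ in $I$, then $s(d)\preceq s(e)$ and $r(d)\le r(e)$;
\item[\rm(c)] for every child $v$ of $s(d)$ there is $e\ge d$ in $I$ with $s(e)=v$ and
$r(e)=r(d)$.
\end{itemize}
\end{lem}
\proof Assign distinct members $G_v$ of the family from (G3) to the nodes $v$ other than
the root. Let $X_u$ be the join of the sets $G_v$ with $v\preceq u$; for the root it is
empty. Let $I$ consist of the degrees arithmetical in some $X_u$.

Let $d$ be arithmetical in both $X_u$ and $X_v$, and let $w$ be the longest common prefix
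of $u$ and $v$. We claim that $d$ is arithmetical in $X_w$. If $u\ne w$, write
$X_u\equiv_T X_w\oplus G$ with $G$ generic over $X_v$. By (G1),
$d\le X_w^{(k)}\oplus G$ for some $k$. Both $d$ and $X_w^{(k)}$ are arithmetical in $X_v$,
so (G2) gives $d\le X_w^{(k)}$.

Thus for $d\in I$ there is a least node $s(d)$ such that $d$ is arithmetical in
$X_{s(d)}$. Put
$$
r(d)=\min\{\,j-k \;:\; d^{(k)}\le X_{s(d)}^{(j)}\,\}.
$$
If $d^{(k)}\le X_u^{(j)}$, then $0^{(k)}\le 0^{(j)}\oplus X_u$ by (G1), and so $k\le j$ by
(G2). Hence the minimum exists and is nonnegative.

(a) Only the last equation needs comment. A pair $(k,j)$ satisfies the inequality for $d'$
iff $(k+1,j)$ satisfies it for $d$. Moreover, the minimum for $d$ is attained with $k>0$,
since $(k,j)$ can be replaced by $(k+1,j+1)$.

(b) Let $u=s(d)$ and $v=s(e)$. The degree $d$ is arithmetical in $X_v$, so $u\preceq v$.
The case $u=v$ is clear. Otherwise $X_v\equiv_T X_u\oplus G$ with $G$ generic over $X_u$.
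If $e^{(k)}\le X_v^{(j)}$, then $d^{(k)}\le X_u^{(j)}\oplus G$ by (G1), and
$d^{(k)}\le X_u^{(j)}$ by (G2). So $r(d)\le r(e)$.

(c) Let $u=s(d)$ and $e=d\oplus G_v$. This degree is arithmetical in $X_v$ but not in
$X_u$, so $s(e)=v$. The set $G_v$ is generic over $d$. Hence $d^{(k)}\le X_u^{(j)}$
implies $e^{(k)}=d^{(k)}\oplus G_v\le X_v^{(j)}$. So $r(e)\le r(d)$, and equality follows
from (b). \fin

\begin{lem}\label{MORPH}
Let $(W,\le,f)$ be a countable jump frame with a least point $x_0$ and a greatest point.
There is an order-preserving map $h\colon\D\to W$ such that $h(0)=x_0$,
$h(d')=f(h(d))$, and
\begin{equation}\label{BACK}
\mbox{if $h(d)\le y$, then $y=h(e)$ for some $e\ge d$.}
\end{equation}
All but countably many degrees are mapped to greatest points.
\end{lem}
\proof Apply Lemma \ref{RANK} to the tree of sequences $x_0\le x_1\le\ldots\le x_k$ in
$W$. Write $\bar u$ for the last entry of a sequence $u$. For $d\in I$ put
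$$
h(d)=f^{r(d)}\bigl(\overline{s(d)}\bigr).
$$
By (a), this map commutes with the jump and sends $0$ to $x_0$. By (b), (J1) and (J2), it
preserves the order. Let $h(d)\le y$. By (J3), $y=f^{r(d)}(z)$ for some
$z\ge\overline{s(d)}$. Appending $z$ to $s(d)$ and using (c), we obtain (\ref{BACK}) for
$d\in I$.

Let $C$ be the set of greatest points. By (J1) and (J3), $f$ maps $C$ onto $C$. It remains
to map the upward closed set $\D\setminus I$ into $C$ so that the map commutes with the
jump and takes every value above every degree. If $C$ is a singleton, there is nothing to
do.

In general, call $d$ and $e$ equivalent if $d^{(i)}=e^{(j)}$ for some $i,j$. The
equivalence classes are countable, and $I$ is a union of classes. Every cone of degrees has
the cardinality of the continuum. So transfinite recursion assigns to each pair
$(a,c)\in\D\times C$ a degree $d_{a,c}\ge a$ outside $I$, with inequivalent degrees for
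distinct pairs. Take $d_{a,c}$ as the representative of its class and label it by $c$. In
the other classes outside $I$ choose representatives and labels arbitrarily.

For a representative $d$ with label $c$, choose $(c_i)_{i\in\mathbb Z}$ in $C$ with
$c_0=c$ and $f(c_i)=c_{i+1}$. Put $h(e)=c_{i-j}$ when $d^{(i)}=e^{(j)}$. The number $i-j$
depends only on $e$, because the iterated jumps of $d$ are distinct. The resulting map
commutes with the jump, and $h(d_{a,c})=c$. \fin

\begin{theo}\label{MAIN}
An intuitionistic formula is valid in $(\D,\le,{}')$ iff it is provable in \IELJ{}. A
classical formula is valid in $(\D,\le,{}')$ iff it is provable in \SJ{}.
\end{theo}
\proof Soundness is Lemma \ref{SOUND}. For an unprovable formula take the model from Lemma
\ref{CANON} and the map $h$ from Lemma \ref{MORPH}. Let a variable hold at $d$ iff it holds
at $h(d)$. By induction the same is true of every formula: the steps for intuitionistic
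implication and for $\Box$ use monotonicity and (\ref{BACK}), and the step for $K$ uses
$h(d')=f(h(d))$. So the given formula fails at $0$. \fin

The axiom of choice was used to obtain sets of degrees that neither contain nor omit a
cone. Restricting to Borel sets adds exactly one scheme.

\begin{cor}\label{BOREL}
A classical formula holds throughout $(\D,\le,{}')$ under all Borel valuations iff it is
provable in \SJ{} extended by the scheme $\Box\Diamond F\to\Diamond\Box F$.
\end{cor}
\proof By Martin's theorem \cite{Martin}, every Borel set of degrees contains or omits a
cone. Boolean operations, $\Box$ and $K$ preserve this property. So every truth set has
it, and all instances of the scheme hold.

Conversely, repeat the proof of Lemma \ref{CANON} for the extended calculus. For every $A$,
the set $x_0$ now contains $\Diamond\Box A$ or $\Diamond\Box\neg A$, so the greatest point
is unique. The valuation obtained from Lemma \ref{MORPH} then consists of countable and
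co-countable sets. \fin

\section{Uniform verification in the limit}\label{UNIF}

A {\em mass problem} is a subset of $\mathbb N^{\mathbb N}$. We write $A\le_M X$ if a
single Turing functional maps $X$ into $A$. In Medvedev's semantics $\bot$ is the empty
problem, $\wedge$ is the product, $\vee$ is the tagged union, and $A\to B$ is a problem
characterized by
$$
(A\to B)\le_M X \quad\mbox{iff}\quad B\le_M X\times A .
$$
Let $KA$ consist of the codes of sequences of functions that converge pointwise to a member
of $A$. An assignment of problems to variables gives a problem $[F]$ for every
intuitionistic formula $F$. The formula is {\em Medvedev valid} if $[F]$ has a computable
member under every assignment.

Put $X'=\{x':x\in X\}$. The uniform limit lemma says that $KA\le_M X$ iff $A\le_M X'$ (see
\cite{Brat}). The usual proof of Friedberg's theorem is also uniform. It gives a Turing
functional $\Psi$ such that $(x\oplus\Psi(x'\oplus y))'\equiv_T x'\oplus y$ for all $x,y$,
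with both reductions independent of $x$ and $y$.

\begin{theo}\label{MEDV}
A disjunction-free formula is Medvedev valid iff it is provable in \IELJ{}.
\end{theo}
\proof The Medvedev degrees of nonempty problems, with the map $X\mapsto X'$, form a jump
frame. Only (J3) needs checking. If $X'\le_M Y$, put
$$
Z=\{x\oplus\Psi(x'\oplus y): x\in X,\ y\in Y\}.
$$
Then $X\le_M Z$ and $Z'\equiv_M X'\times Y\equiv_M Y$.

Given an assignment, let a variable $p$ hold at $X$ iff $[p]\le_M X$. By induction, a
disjunction-free $F$ holds at $X$ iff $[F]\le_M X$. The step for $K$ is the uniform limit
lemma. For $F\to G$, the case $[F]=\emptyset$ is trivial, and otherwise $X\times[F]$ is the
least point above $X$ at which $F$ holds. Now apply Lemma \ref{SOUND} at the least degree.
It shows that disjunction-free theorems are Medvedev valid.

Conversely, take an intuitionistic model on $\D$, and let $[p]$ be the set of all functions
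at whose degrees $p$ holds. By induction, for disjunction-free $F$ we have $[F]\le_M X$ iff
$F$ holds at the degrees of all members of $X$. The steps for $\to$ and $K$ use the two
equivalences stated before the theorem. So a Medvedev valid formula holds at $0$ in every
such model, and Theorem \ref{MAIN} applies. \fin

\com The restriction is necessary, since splitting is not Medvedev valid. Take
$a\not\le_T b'$ and $b\not\le_T a'$, and let $[p]=\{a\}$, $[q]=\{b\}$. A functional mapping
$[K(p\vee q)]$ into $[Kp\vee Kq]$ selects a disjunct, say the first, after reading a finite
part of some input. This part extends to a $b$-computable member of $[K(p\vee q)]$, which
gives $a\le_T b'$.

\section{The classical logic is undecidable}\label{UNDEC}

We describe a two-counter machine $M$ by its transitions. A transition $e$ has a source
state $q$ and a target state $q'$, and adds $\delta_i\in\{-1,0,1\}$ to counter $i$. It is an
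increment of one counter, a decrement of one counter (enabled if that counter is positive),
or a zero test of one counter. Every non-halting state is the source either of a single
increment, or of a decrement and a zero test of the same counter. By doubling the states we
may assume that always $q\ne q'$. The problem whether $M$ halts from its initial state $q_0$
with zero counters is $\Sigma^0_1$-complete \cite{Minsky}.

Add a dummy transition $e_0$ with target $q_0$ and no source. We use variables $a$ and $m$,
a variable $e$ for each transition, and variables $u_i^q,l_i^q$ for each state $q$ and
$i=1,2$. The {\em guard} $g(e)$ of a transition with source $q$ is $\top$ for an increment,
$l_i^q$ for a decrement of counter $i$, and $Ku_i^q$ for a zero test of counter $i$. Let
$H_M$ be $a\wedge\Box H$, where $H$ is the conjunction of the following formulas:
\begin{itemize}
\item[(M1)] $a\to Ka\wedge\Diamond\bigl(e_0\wedge m\wedge\bigwedge_i(u_i^{q_0}\wedge
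l_i^{q_0})\bigr)$;
\item[(M2)] $u_i^q\to\Box u_i^q$ and $l_i^q\to\Box l_i^q$;
\item[(M3)] $e\leftrightarrow Ke$;
\item[(M4)] $e\to(K^{1-\delta_i}u_i^q\to u_i^{q'})\wedge(K^{1+\delta_i}l_i^q\to l_i^{q'})$,
for $e\ne e_0$ as above;
\item[(M5)] $e\wedge Km\wedge g(e^*)\to\Diamond(e^*\wedge m)$, if the target of $e$ is the
source of $e^*$;
\item[(M6)] $\neg e$, if the target of $e$ is a halting state.
\end{itemize}

Along an orbit $x,f(x),f^2(x),\ldots$ the variable $m$ marks a position $\tau$. A counter
value $c$ is recorded twice: $u$ holds at position $\tau+c$, and $l$ holds at position
$\tau-c$. Neither record is exact, since the variables may become true too early. But $l$
always reveals that $c>0$, and $u$ always reveals that $c=0$.

\begin{lem}\label{HALT}
If $M$ halts, then $\neg H_M$ is valid in every jump frame.
\end{lem}
\proof Let $M$ halt after the transitions $e_1,\ldots,e_N$. Let $q_k$ and $c_i(k)$ be the
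state and the counter values after $k$ steps. Put $\tau_k=2N-k$, so that
$\tau_k\ge c_i(k)$ for $k\le N$.

Suppose that $H_M$ holds at $x$. We construct points $x\le x_0\le\ldots\le x_N$ such that,
on the orbit of $x_k$,
$$
e_k\wedge m \mbox{ holds at }\tau_k,\qquad u_i^{q_k}\mbox{ at }\tau_k+c_i(k),\qquad
l_i^{q_k}\mbox{ at }\tau_k-c_i(k).
$$
Here position $j$ means the point $f^j(x_k)$. All these points lie above $x$, so they
satisfy $H$. For $k=N$ we get a contradiction with (M6).

By (M1), $a$ holds at $f^{\tau_0}(x)$. Then (M1) and (J3) give $x_0$.

Suppose that $x_k$ is given and $k<N$. At position $\tau_k-1=\tau_{k+1}$ we have $Km$, and
also $e_k$ by (M3). The guard of $e_{k+1}$ holds there as well. Indeed, for a decrement we
have $c_i(k)\ge1$, so $l_i^{q_k}$ holds at $\tau_k-1$ by (M2). For a zero test we have
$c_i(k)=0$, so $u_i^{q_k}$ holds at $\tau_k$. Now (M5) and (J3) give $x_{k+1}\ge x_k$ with
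$e_{k+1}\wedge m$ at position $\tau_{k+1}$.

By (M3), $e_{k+1}$ holds on the whole new orbit. By (J2) and (M2), $u_i^{q_k}$ and
$l_i^{q_k}$ still hold at their old positions. Finally,
$$
\tau_{k+1}\pm c_i(k+1)=\bigl(\tau_k\pm c_i(k)\bigr)-(1\mp\delta_i),
$$
so (M4) gives $u_i^{q_{k+1}}$ and $l_i^{q_{k+1}}$ at the required positions. \fin

\begin{lem}\label{NOHALT}
If $M$ does not halt, then $H_M$ is satisfiable in a jump frame with a unique greatest
point.
\end{lem}
\proof Keep the notation $e_k,q_k,c_i(k)$ for the infinite run. Take
$\mathbb N\times\mathbb Z$ with the product order and $f(k,j)=(k,j+1)$. Add a least point
and a greatest point, both fixed by $f$. This is a jump frame.

At the least point let only $a$ hold. At the greatest point let only the variables
$u_i^q,l_i^q$ hold. At $(k,j)$ let the following variables hold:
\begin{itemize}
\item $e_k$, and also $m$ if $j=-k$;
\item $u_i^q$, if $q=q_t$ and $j\ge -t+c_i(t)$ for some $t\le k$;
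\item $l_i^q$, if $q=q_t$ and $j\ge -t-c_i(t)$ for some $t\le k$.
\end{itemize}
Formulas (M2), (M3) and (M6) are clear, and $(0,0)$ is a witness for (M1).

Both sequences $-t\pm c_i(t)$ are non-increasing, so only the last visit to $q$ matters in
the definition. In row $k>0$ the last visits to $q_{k-1}$ and $q_k$ are at $k-1$ and $k$.
This gives (M4).

The formula $Km$ holds only at the points $(k,-k-1)$. There $l_i^{q_k}$ holds iff
$c_i(k)>0$, and $Ku_i^{q_k}$ holds iff $c_i(k)=0$. So the premise of (M5) holds only for
$e^*=e_{k+1}$, and $(k+1,-k-1)$ is the required witness. Hence $H_M$ holds at the least
point. \fin

\begin{theo}\label{UNDECTH}
The logic \SJ{} is $\Sigma^0_1$-complete, and so is its extension from Corollary
\ref{BOREL}. In particular, both are undecidable.
\end{theo}
\proof If $M$ halts, then $\SJ\vdash\neg H_M$ by Lemmas \ref{HALT} and \ref{CANON}.
Otherwise Lemma \ref{NOHALT} refutes $\neg H_M$ in a frame that validates both logics.
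\fin

\section{Complexity of \IELJ{}}\label{COMPLEX}

In the last section the variables $e$ carried information between distant parts of an
orbit and were switched off at the next step. Intuitionistic variables cannot be switched
off, and \IELJ{} turns out to be decidable. We begin with the lower bounds.

For a finite set $V$ of variables let $\mathcal Z_V$ consist of all functions
$w\colon V\to\mathbb Z\cup\{\infty\}$. Put $w\le v$ iff $v(x)\le w(x)$ for all $x\in V$,
and let $f(w)=w-1$. This is a jump frame. Its least point is the constant function
$\infty$, which is fixed by $f$. We let $x\in V$ hold at $w$ iff $w(x)\le 0$.

\begin{lem}\label{NOFMP}
The formula $((Kp\to p)\to r)\wedge(Kr\to r)\to r$ is unprovable in \IELJ{}, but is valid
in every finite algebra that validates \IELJ{}.
\end{lem}
\proof In $\mathcal Z_{\{p\}}$ let $r$ hold everywhere except at the least point. Then the
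formula fails at that point.

By $(KI)$, its antecedent implies $K^N(Kp\to p)\to K^Nr$ and $K^Nr\to r$. By inversion,
$K^{N+1}p\to K^Np$ implies $K^N(Kp\to p)$. So for every $N$ the formula follows from
$K^{N+1}p\to K^Np$. In a finite algebra the chain $p\le Kp\le K^2p\le\ldots$ stabilizes.
\fin

\begin{lem}\label{HARD}
Provability of disjunction-free formulas in \IELJ{} is {\sf EXPTIME}-hard.
\end{lem}
\proof Consider disjoint finite sets $Q_1,\ldots,Q_n$, tuples $\vec s,\vec t$ in their
product, and a nonempty finite alphabet $\Sigma$. For each $c\in\Sigma\times\{0,1\}$ let
$\delta_c$ be a map on $\bigcup_j Q_j$ that sends every $Q_j$ into itself. Define
{\em winning} tuples inductively: $\vec t$ is winning, and $\vec q$ is winning if for some
$a\in\Sigma$ both $\delta_{a,0}(\vec q)$ and $\delta_{a,1}(\vec q)$ are winning. The
question whether $\vec s$ is winning is a form of the intersection non-emptiness problem
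for deterministic top-down tree automata, which is {\sf EXPTIME}-complete \cite{Seidl}.

We use variables $r$, $x^\eps_q$ and $g^\eps_c$, where $\eps\in\{0,1\}$. Put
$\bar\eps=1-\eps$ and $X^\eps(\vec q)=\bigwedge_j x^\eps_{q_j}$, and fix some
$c_0\in\Sigma\times\{0,1\}$. Let $H$ be the conjunction of all formulas
\begin{itemize}
\item[(H1)] $X^\eps(\vec t\,)\to g^\eps_c$;
\item[(H2)] $Kx^{\bar\eps}_q\wedge(x^\eps_{\delta_c(q)}\to g^\eps_c)\to g^\eps_c$;
\item[(H3)] $g^{\bar\eps}_{a,0}\wedge g^{\bar\eps}_{a,1}\to Kg^\eps_c$;
\item[(H4)] $(X^0(\vec s)\to g^0_{c_0})\to r$ and $Kr\to r$.
\end{itemize}
We show that $H\to r$ is provable iff $\vec s$ is winning.

First we claim that for winning $\vec q$ and all sufficiently large $h$, the formula $H$
derives $K^h(X^\eps(\vec q)\to g^\eps_c)$ for all $\eps,c$. For $\vec t$ use (H1). For the
inductive step put
$$
P_i=X^{\bar\eps}(\delta_{a,i}(\vec q))\to g^{\bar\eps}_{a,i}\qquad(i=0,1).
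$$
From $P_i$ and $KX^\eps(\vec q)$ we obtain $g^{\bar\eps}_{a,i}$, by removing the conjuncts
of the premise of $P_i$ one at a time with (H2). By (H3) and inversion,
$$
H,P_0,P_1\vdash K(X^\eps(\vec q)\to g^\eps_c).
$$
Applying $(KI)$ $h$ times completes the step. So if $\vec s$ is winning, then (H4) gives
$K^hr$ and hence $r$.

Now suppose that $\vec s$ is not winning. Take $\mathcal Z_V$, where $V$ consists of the
variables $x^\eps_q$. Let $w[x]$ be $w$ with the value at $x$ replaced by $\min(w(x),0)$.
Give the variables $g^\eps_c$ the least truth sets such that $g^\eps_c$ holds at $w$ in
each of the following cases:
\begin{itemize}
\item[(i)] $X^\eps(\vec t\,)$ holds at $w$;
\item[(ii)] for some $q$, $w(x^{\bar\eps}_q)\le1$ and $g^\eps_c$ holds at
$w[x^\eps_{\delta_c(q)}]$;
\item[(iii)] for some $a$, both $g^{\bar\eps}_{a,0}$ and $g^{\bar\eps}_{a,1}$ hold at $w+1$.
\end{itemize}
By induction these sets are upward closed, and (H1)--(H3) hold everywhere.

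Say that $\vec q$ {\em bounds} $(w,\eps,c)$ if for every $q$
\begin{itemize}
\item $w(x^\eps_q)\ge0$, with equality only if $q$ occurs in $\vec q$;
\item $w(x^{\bar\eps}_q)\ge1$, with equality only if $\delta_c(q)$ occurs in $\vec q$.
\end{itemize}
If in addition $g^\eps_c$ holds at $w$, then $\vec q$ is winning. This follows by induction
on the definition of the truth sets. In case (i) we have $\vec q=\vec t$. In case (ii),
$\vec q$ also bounds $(w[x^\eps_{\delta_c(q)}],\eps,c)$. In case (iii),
$\delta_{a,i}(\vec q)$ bounds $(w+1,\bar\eps,(a,i))$ for $i=0,1$.

Let $w$ be $0$ on the conjuncts of $X^0(\vec s)$ and $\infty$ elsewhere. Then $\vec s$
bounds $(w,0,c_0)$, so $g^0_{c_0}$ fails at $w$. Let $r$ hold everywhere except at the least
point. At that point $H$ holds and $r$ fails. \fin

We turn to the upper bound. Fix a formula $F$. Let $\Phi$ be the set of its subformulas and
$n=|\Phi|$. Let $\theta$ be the set of members of $\Phi$ that are true in a chosen one-point
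model. There are at most $2^n$ choices of $\theta$, and the following notions depend on
this choice.

\begin{defin}\rm
A {\em type} is a set $\gamma\subseteq\theta$ such that, for formulas in $\Phi$, it contains
$A\wedge B$ iff it contains both conjuncts, contains $A\vee B$ iff it contains a disjunct,
and is closed under Modus Ponens.

A {\em trace} is a sequence of types $w_0\subseteq w_1\subseteq\ldots$ such that
$KA\in w_i$ iff $A\in w_{i+1}$, for all $KA\in\Phi$. We write $w\le v$ if
$w_i\subseteq v_i$ for all $i$.

A {\em defect} of $w$ at position $i$ is a formula $A\to B$ in $\Phi\setminus w_i$. A trace
$v$ {\em cures} it if $v\ge w$ and there is $j\ge i$ with $A\in v_j$ and $B\notin v_j$. A set
of traces is {\em closed} if every defect of a member is cured by a member. A trace is
{\em good} if it belongs to a closed set.
\end{defin}

The good traces form the largest closed set. The {\em shift} $w_1w_2\ldots$ of a good trace
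is good, since the shifts of the members of a closed set form a closed set. A shift of $v$
lies above $v$. So a good cure can always be chosen with $j=i$.

\begin{lem}\label{TRACES}
$F$ is unprovable in \IELJ{} iff for some $\theta$ there is a good trace $w$ with
$F\notin w_0$.
\end{lem}
\proof Take a countermodel from Lemma \ref{CANON}. Its greatest points satisfy the same
formulas as a one-point model, and this determines $\theta$. To a point $x$ assign the
trace whose $i$-th entry is the set of members of $\Phi$ true at $f^i(x)$. By (J2) and
(J3), these traces form a closed set.

Conversely, let $S$ be the set of good traces. The constant trace $\theta\theta\ldots$ is
its greatest element. So $S\times\mathbb N$, with the product order and $f(w,i)=(w,i+1)$,
is a jump frame. Let $p$ hold at $(w,i)$ iff $p\in w_i$. By induction the same equivalence
holds for all members of $\Phi$. Apply Lemma \ref{SOUND}. \fin

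A {\em block} of a trace is a maximal interval on which it is constant. A trace has at most
$n+1$ blocks, and the last one is infinite. The {\em $L$-shape} of a trace is the list of
the types and lengths of its blocks, with lengths above $L$ replaced by $L$.

\begin{lem}[Pumping]\label{PUMP}
There is a number $L\le 2^{2^{O(n\log n)}}$, given by an explicit recursion, such that
whether a trace is good depends only on its $L$-shape.
\end{lem}
\proof We define $2=L_0\le\ldots\le L_n$ with the following property, and take $L=L_n$.
\begin{quote}
If two traces differ only in the length of a finite block of type $\gamma$, where
$|\Phi\setminus\gamma|\le k$, and both lengths are at least $L_k$, then one trace is good
iff the other is.
\end{quote}
For $k=0$ there are no such blocks. For $k>0$ put
$$
D=n(L_{k-1}+1),\qquad N=(2^nL_{k-1}+1)^n,\qquad L_k=ND+1 .
$$
Then $\log L_k\le (n+1)\log L_{k-1}+O(n^2)$, which gives the stated bound.

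Fix a type $\gamma$ with $|\Phi\setminus\gamma|=k$ that can occur twice in a row. The
induction hypothesis has this consequence:
\begin{itemize}
\item[$(*)$] Let $v$ be good, and let all its types on an interval of at least $D$
positions properly contain $\gamma$. Then some entry in the interval can be repeated, or
deleted, so that the trace remains good.
\end{itemize}
Indeed, at most $n$ types occur on the interval, so $L_{k-1}+1$ consecutive entries are
equal.

\medskip
{\em Step 1: initial blocks.} A {\em tail} is a trace $\beta$ such that
$\beta_0\supsetneq\gamma$ and $\gamma\beta$ is a trace. Let $T_m$ be the set of tails
$\beta$ for which $\gamma^m\beta$ is good. Shifts of good traces are good, so
$T_1\supseteq T_2\supseteq\ldots$. By the induction hypothesis, membership in $T_m$ depends
only on the $L_{k-1}$-shape, and tails have at most $N$ shapes. Hence $T_m=T_{m+D}$ for
some $m$ with $1\le m\le L_k$.

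We claim that $T_m=T_{m+D}$ implies $T_{m+D}=T_{m+D+1}$. Iterating the claim shows that
the sequence is constant from $m$ on. To prove it, we show that the set $U$ consisting of
the good traces and the traces $\gamma^{m+D+1}\beta$ with $\beta\in T_{m+D}$ is closed.

Let $w=\gamma^{m+D}\beta$ be good, and consider a defect of $\gamma w$ at position $i$. We
may assume $i\ge m+D$, since a cure for a later position also serves for an earlier one.
The corresponding defect of $w$ at $i-1$ is cured by a good trace $v$.

Suppose that $v_{m-1}=\gamma$. Then $v=\gamma^l\beta'$ with $m\le l\le m+D$ and
$\beta'\in T_l=T_{m+D}$. So $\gamma v$ belongs to $U$, and it cures the defect.

Otherwise apply $(*)$ to repeat an entry of $v$ in the interval $[m,m+D-1]$. The new trace
is good, all its types contain $\gamma$, and it agrees with $\gamma v$ from position $m+D$
on. So it cures the defect. This proves the claim.

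\medskip
{\em Step 2: arbitrary blocks.} Let $w=w_0\ldots w_{a-1}\gamma^l\beta$ be good, where the
displayed block has length $l\ge L_k$. It suffices to show that the trace remains good when
$l$ is replaced by $l'=l\pm1$.

By shifting, $\beta\in T_l$. So $\gamma^{a+l'}\beta$ is good by Step 1. For every good
$v\ge w$ with $v_a=\gamma$ define the trace
$$
\hat v=v_0\ldots v_{a-1}\gamma^{l'}\beta .
$$
We show that these traces, together with the good ones, form a closed set. Then $\hat w$ is
good, as required.

A defect of $\hat v$ at a position $i\ge a$ is also a defect of the good trace
$\gamma^{a+l'}\beta\ge\hat v$. So it has a good cure.

A defect of $\hat v$ at $i<a$ is a defect of $v$. Let a good trace $u\ge v$ cure it with
$j=i$. If $u_a=\gamma$, then $\hat u$ cures the defect of $\hat v$. Otherwise all types of
$u$ on $[a,a+l-1]$ properly contain $\gamma$. Use $(*)$ to change the length of this
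interval to $l'$. The new trace is good and agrees with $u$ before position $a$. Its next
$l'$ entries contain $\gamma$, and the rest lies above $\beta$ because $u\ge w$. So it
cures the defect of $\hat v$. \fin

\begin{lem}\label{ALG}
The set of $L$-shapes of good traces can be computed in doubly exponential time.
\end{lem}
\proof Start with the set $U$ of all traces. While some member of $U$ has a defect that is
not cured in $U$, delete all traces of its $L$-shape. By Lemma \ref{PUMP} no good trace is
ever deleted, so the procedure ends with the set of good traces. There are doubly
exponentially many shapes. It remains to bound the search in a single round. Put
$E=(n+1)(L+1)$ and $P=(n+1)E$.

Let a defect of $w\in U$ at $i$ be uncured. If $i$ lies in a finite block, we may move it
to the end of that block. Suppose that an interval $[p,p+E]$ lies in a finite block, or
lies in the infinite block and $p+E\le i$. Delete one of its entries, and decrease $i$ by
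one if $i\ge p+E$. The shape is unchanged, and the defect is still uncured. Indeed, a cure
would have $L+1$ equal entries in $[p,p+E-1]$. Repeating one of them would preserve its
shape and give a cure of the original defect. After finitely many deletions, $i\le P$ and
$w$ is constant from position $P$ on.

Now let a defect satisfying these bounds be cured by $v\in U$. Delete entries of $v$ after
position $P$ from finite blocks longer than $L$, as long as this is possible. The result is
a cure of the same shape that is constant from position $P+(n+1)L$ on.

So it suffices to inspect traces that are constant from $P+(n+1)L$ on. Such a trace is
determined by the first position, if any, at which each member of $\Phi$ appears. Hence
there are doubly exponentially many of them. \fin

\begin{theo}\label{COMPLEXTH}
The logic \IELJ{} lacks the finite model property. Its derivability problem is
{\sf EXPTIME}-hard and belongs to {\sf 2EXPTIME}. The same bounds hold for validity of
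intuitionistic formulas in $(\D,\le,{}')$, and for Medvedev validity of disjunction-free
formulas.
\end{theo}
\proof The first statement is Lemma \ref{NOFMP}, and the lower bound is Lemma \ref{HARD}.
For the upper bound, run the algorithm of Lemma \ref{ALG} for each $\theta$ and apply Lemma
\ref{TRACES}. Theorems \ref{MAIN} and \ref{MEDV} transfer the bounds to the two semantics.
\fin

\begin{thebibliography}{99}

\bibitem{AP} S.~Artemov, T.~Protopopescu. Intuitionistic epistemic logic. {\em Review of
Symbolic Logic} 9 (2016), 266--298.

\bibitem{BBDF} P.~Balbiani, J.~Boudou, M.~Di\'eguez, D.~Fern\'andez-Duque. Intuitionistic
linear temporal logics. {\em ACM Transactions on Computational Logic} 21 (2020).

\bibitem{Brat} V.~Brattka. A Galois connection between Turing jumps and limits.
{\em Logical Methods in Computer Science} 14(3) (2018). arXiv:1802.01355.

\bibitem{Fried} R.~M.~Friedberg. A criterion for completeness of degrees of unsolvability.
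{\em Journal of Symbolic Logic} 22 (1957), 159--160.

\bibitem{GKWZ} D.~Gabbay, A.~Kurucz, F.~Wolter, M.~Zakharyaschev. {\em Many-Dimensional
Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{Gold} E.~M.~Gold. Limiting recursion. {\em Journal of Symbolic Logic} 30 (1965),
28--48.

\bibitem{HL} J.~D.~Hamkins, B.~L\"owe. The modal logic of forcing. {\em Transactions of the
American Mathematical Society} 360 (2008), 1793--1817.

\bibitem{HK} C.~Hampson, A.~Kurucz. Undecidable propositional bimodal logics and
one-variable first-order linear temporal logics with counting. {\em ACM Transactions on
Computational Logic} 16 (2015).

\bibitem{Jock} C.~G.~Jockusch. Degrees of generic sets. In: {\em Recursion Theory: its
Generalisations and Applications}. Cambridge University Press, 1980, 110--139.

\bibitem{KI} K.~Kojima, A.~Igarashi. Constructive linear-time temporal logic: proof systems
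and Kripke semantics. {\em Information and Computation} 209 (2011), 1491--1503.

\bibitem{KY} V.~N.~Krupski, A.~Yatmanov. Sequent calculus for intuitionistic epistemic
logic. arXiv preprint, 2015.

\bibitem{Martin} D.~A.~Martin. The axiom of determinateness and reduction principles in the
analytical hierarchy. {\em Bulletin of the American Mathematical Society} 74 (1968),
687--689; Borel determinacy. {\em Annals of Mathematics} 102 (1975), 363--371.

\bibitem{Med} Yu.~T.~Medvedev. Degrees of difficulty of mass problems. {\em Doklady Akademii
Nauk SSSR} 104 (1955), 501--504.

\bibitem{Minsky} M.~Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall,
1967.

\bibitem{Much} A.~A.~Muchnik. On strong and weak reducibility of algorithmic problems.
{\em Sibirskii Matematicheskii Zhurnal} 4 (1963), 1328--1341.

\bibitem{Nak} H.~Nakano. Fixed-point logic with the approximation modality and its Kripke
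completeness. In: {\em TACS 2001}, LNCS 2215, 165--182.

\bibitem{Odi} P.~Odifreddi. {\em Classical Recursion Theory}, vols.~I and II.
North-Holland, 1989 and 1999.

\bibitem{Put} H.~Putnam. Trial and error predicates and the solution to a problem of
Mostowski. {\em Journal of Symbolic Logic} 30 (1965), 49--57.

\bibitem{Seidl} H.~Seidl. Haskell overloading is DEXPTIME-complete. {\em Information
Processing Letters} 52 (1994), 57--60.

\bibitem{Sorbi} A.~Sorbi. Embedding Brouwer algebras in the Medvedev lattice. {\em Notre
Dame Journal of Formal Logic} 32 (1991), 266--275.

\bibitem{ST} A.~Sorbi, S.~A.~Terwijn. Intuitionistic logic and Muchnik degrees.
{\em Algebra Universalis} 67 (2012), 175--188. arXiv:1003.4489.

\end{thebibliography}

\end{document}
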